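\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcounter{protocol}
\newenvironment{protocol}[1]
 {\par\medskip\hrule\smallskip\refstepcounter{protocol}\noindent
  \textbf{Protocol \theprotocol.} #1\par\smallskip\hrule\smallskip\noindent}
 {\par\smallskip\hrule\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\guess}{\operatorname{guess}}

\begin{document}

\title{Which Broadcast Channels Give Oblivious Transfer Against Malicious Coalitions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Broadcast Oblivious Transfer Against Malicious Coalitions}
\institute{}
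\maketitle

\begin{abstract}
A sender wants to perform an oblivious transfer (OT) with each of $K$ receivers, using a finite memoryless broadcast channel and authenticated public discussion in which all parties take part. Any proper subset of the parties may collude and cheat actively, and security is statistical, with abort. We determine exactly which channels make this possible. If a single-letter linear program attached to a receiver is feasible, then not one bit can be obliviously transferred to him, however often the channel is used. All other receivers can be served simultaneously at a positive rate. For channels with strictly positive entries, OT is possible exactly when the receiver's output is not a physically degraded version of the other outputs. For independent binary erasures, we show that the honest-but-curious inner bound of Mishra, Dey, Prabhakaran and Diggavi, extended to $K$ receivers, is achievable against malicious coalitions. It is optimal when at most one of the receivers being served has erasure probability above $1/2$.
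\end{abstract}

\section{Introduction}
In oblivious transfer, Alice has two strings and Bob learns the one he chooses. Alice must not learn the choice, and Bob must not learn the other string. OT suffices for general secure two-party computation \cite{Kilian}, and it can be built from channel noise without computational assumptions \cite{CK}. For two parties, it is known exactly which channels allow this when either party may cheat \cite{CMW,KMPS}.

Aghaee, Deppe and Boche \cite{ADB} study OT from one sender to two receivers over a general discrete memoryless broadcast channel (DM-BC). Their parties may collude but must follow the protocol, their constructions are for erasure channels, and they leave active attacks as an open problem. We settle the feasibility side of that problem for every DM-BC and any number of colluding receivers, with security with abort. We also determine rates for erasure channels.

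\begin{itemize}
\item \emph{All channels} (Theorem~\ref{thm:main}). There is only one obstruction to OT with a given receiver: Alice and the other receivers may be able to imitate honest use of the channel while learning the posterior distribution of the input given all outputs. A linear program decides whether they can. If they cannot, OT is possible at a positive rate, provided that the other receivers take part in the discussion. They need not be trusted.
\item \emph{Independent binary erasures} (Theorem~\ref{thm:erasure}). The region achieved for honest-but-curious parties in \cite{MDPD,ADB} remains achievable against malicious coalitions, and it extends to $K$ receivers. It is optimal if at most one receiver with a positive rate has erasure probability above $1/2$. With secrecy measured in statistical distance, this closes the gap left in \cite{MDPD} for malicious wiretapped OT.
\end{itemize}

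Section~\ref{sec:mot} explains the difficulty and the main idea. Section~\ref{sec:pre} collects tools, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} contains the theorems and protocols, and Section~\ref{sec:conc} lists what remains open. Proofs are in the appendices.

\section{Motivation}\label{sec:mot}
Among honest-but-curious parties, a second receiver is easy to handle. Bob-2 publishes his outputs, and Alice and Bob-1 use the correlation that remains. A malicious Bob-2 can lie. If he colludes with Alice, she can send a different input, look at his output, and only then decide what he reports. The two may end up knowing far more about Bob-1's output than an honest Alice would, without changing any statistic that Bob-1 can test.

For point-to-point channels, one deletes the inputs that a cheater can imitate and works with the rest. Example~\ref{ex} shows that this gives the wrong answer for broadcast channels. The protocol may have to use inputs that can be imitated, and tolerate the resulting advantage.

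We exploit an asymmetry. Once the other outputs are public, an honest Bob-1 knows as much about Alice's input as the coalition of all receivers does. Alice therefore reveals a hash of her input whose length is near the Slepian--Wolf threshold. At a suitable length, a single guess at her input fails much more often than a list of $g$ guesses, where $g$ is a large constant. Failure of the single guess gives Alice her privacy, and success of the list gives correctness. The same hash leaves a cheating Alice able to predict at most one member of the list, which gives Bob-1 his privacy.

\section{Preliminaries}\label{sec:pre}
Logarithms are binary, $[K]=\{1,\dots,K\}$, and bold letters denote sequences. Distance means statistical distance. We use the method of types \cite{CsK} freely. For random variables $A,V$ and a random bit $c$, put
\[
\guess(A|V)=\E\max_a\Pr[A=a\,|\,V],\qquad
\adv(c|V)=\E\,\bigl|\E[(-1)^c\,|\,V]\bigr|.
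\]
For uniform $c$, $\adv(c|V)$ is the distance between the laws of $V$ given $c=0$ and given $c=1$.

\begin{lemma}[\cite{DORS}]\label{lem:lhl}
If $B$ takes at most $N$ values, then $\guess(A|V,B)\le N\guess(A|V)$. If $h$ is a two-universal hash function with $k$ output bits, drawn independently of $(A,V)$, then replacing $h(A)$ by a fresh uniform string moves $(h(A),h,V)$ by at most $\frac12\sqrt{2^k\guess(A|V)}$.
\end{lemma}

\begin{lemma}\label{lem:codes}
Let $\F=\F_{2^{12}}$ and let $e$ be a power of $64$. There are disjoint sets $\cI,\cJ$ of sizes $30e$ and $10e$, and linear codes $\cC_1,\cC_2\subseteq\F^{\cI\cup\cJ}$, such that:
\begin{enumerate}
\item the coordinatewise product of two words of $\cC_1$ lies in $\cC_2$;
\item any $11e$ coordinates of a uniform word of $\cC_1$ are independent and uniform;
\item $\dim\cC_2\ge25e$, and each nonzero word of $\cC_2$ has at least $4e$ nonzero entries in $\cI$.
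\end{enumerate}
\end{lemma}
\begin{proof}
The tower of Garcia and Stichtenoth \cite{GS} contains a function field over $\F$ with genus at most $e$ and at least $63e$ rational places. Fix one such place $P$, and evaluate the Riemann--Roch spaces $L(13eP)$ and $L(26eP)$ at $40e$ others. Property 1 is immediate. Property 2 and the dimension bound follow from the Riemann--Roch theorem. A nonzero element of $L(26eP)$ has at most $26e$ zeros. \qed
\end{proof}

\begin{lemma}[Interactive hashing \cite{CCMS}]\label{lem:ih}
There is a noiseless two-party protocol in which one party has an input $s\in\{0,1\}^b$ and both obtain an unordered pair of distinct strings containing $s$. If $s$ is uniform, the two strings are equally likely to be $s$ given the other party's view, whatever that party does. For any $\Gamma\subseteq\{0,1\}^b$, a cheating input holder gets both strings into $\Gamma$ with probability at most $16|\Gamma|2^{-b}$.
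\end{lemma}

\begin{lemma}[\cite{Kilian,IPS}]\label{lem:2pc}
A randomized two-party circuit of size $s$ can be evaluated with simulation-based security with abort against a malicious party, with statistical error $2^{-\sigma}$, from $\operatorname{poly}(s,\sigma)$ ideal bit OTs.
\end{lemma}

\section{Related Work}\label{sec:rel}
Cr\'epeau, Morozov and Wolf \cite{CMW} characterized the point-to-point channels that give OT against active attacks. Kraschewski et al.\ \cite{KMPS} did the same for all finite two-party randomized functions. OT capacity was studied in \cite{NW,AC}, and rates against malicious parties in \cite{PDMN,DN,IKOPSW}. These results concern two parties.

The closest work is that of Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} on two independent erasure channels with erasure probabilities $p_1,p_2$. Put $\mu_i=\min\{p_i,1-p_i\}$. For honest-but-curious colluding parties they achieve
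\begin{equation}\label{eq:mdpd}
R_1\le p_2\mu_1,\qquad R_2\le p_1\mu_2,\qquad R_1+R_2\le p_2\mu_1+p_1\mu_2-\mu_1\mu_2,
\end{equation}
which is also the inner bound in \cite{ADB}. Their result for malicious parties concerns one link, with the second receiver as a wiretapper. It reaches $p_2\mu_1$ when $p_1\le1/2$, but only $p_1p_2\mu_1$ when $p_1>1/2$.

The advantage described in Section~\ref{sec:mot} resembles that of a cheater on an unfair \cite{DKS} or elastic \cite{KMS} binary symmetric channel (BSC). Cascudo et al.\ \cite{CDLR} showed, by emulating key agreement, that a receiver's advantage on a BSC can be overcome as long as some noise remains. We need to overcome an advantage on the sender's side, for arbitrary channels and at a positive rate.

Several of our ingredients are borrowed. Binding a sender by two rounds of hashing comes from the commitment protocols of \cite{DKS,CDN}. Koyama and Watanabe \cite{KW} use Slepian--Wolf hashing to obtain passively secure OT without emulating erasures. Combining weak instances through multiplicative algebraic-geometry codes follows \cite{CC,HIKN,IKOPSW}, with Beaver's derandomization \cite{Beaver} and min-entropy splitting \cite{DFRSS}. Spot checks and interactive hashing on erasure channels appear in \cite{PDMN,DN,MDPD}. The new ingredients are the criterion of Definition~\ref{def:trans}, the list construction of Protocol~\ref{prot:weak}, and the way Protocol~\ref{prot:erasure} chooses the unselected positions.

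\section{System Model}\label{sec:model}
\subsection{OT over a DM-BC}
Alice is connected to Bob-$1,\dots,$ Bob-$K$ by a memoryless channel $W(y_1,\dots,y_K|x)$ with finite alphabets. There is also a free, authenticated public channel, on which every message is seen identically by everyone. The parties have independent private randomness and no other resources.

For each $i$, Alice holds $M_{i0},M_{i1}\in\{0,1\}^{k_i}$ and Bob-$i$ holds a bit $z_i$. A protocol consists of at most $n$ uses of $W$, interleaved with finitely many public messages. It ends in a public abort or with an output $\hat M_i$ for each Bob-$i$.

\subsection{Malicious coalitions}
Before the protocol starts, a computationally unbounded adversary corrupts a proper, possibly empty, subset of the parties. Its view consists of the public discussion and everything those parties see. It chooses their messages as it likes, and also the channel inputs if Alice is corrupted. It cannot alter $W$. Missing or malformed messages are replaced by a default.

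\begin{definition}\label{def:sec}
A protocol is $\varepsilon$-secure if the following hold for all inputs and all adversaries.
\begin{enumerate}
\item \emph{Correctness.} With no corruption, the abort probability is at most $\varepsilon$. If Alice and Bob-$i$ are honest, then $\Pr[\text{no abort},\ \hat M_i\ne M_{iz_i}]\le\varepsilon$.
\item \emph{Security for the Bobs.} Changing the bit of an honest Bob moves the adversary's view by at most $\varepsilon$.
\item \emph{Security for Alice.} Suppose that Alice is honest and $J$ is the set of corrupted Bobs. Then a simulator that is not given the honest inputs, but may choose bits $(\hat z_j)_{j\in J}$ and receive $(M_{j\hat z_j})_{j\in J}$, produces the view to within $\varepsilon$.
\end{enumerate}
A tuple $(R_1,\dots,R_K)$ is achievable if there are $\varepsilon_n$-secure protocols with $\varepsilon_n\to0$ and $k_i/n\to R_i$.
\end{definition}

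\section{Main Results}\label{sec:main}
\subsection{The criterion}
Fix a receiver $i$. Write $Y=Y_i$ and $T=(Y_j)_{j\ne i}$, so that the channel is $W(y,t|x)$. Below, $x'$ and $t'$ are the input really sent and the outputs really seen by the other receivers, while $x$ and $t$ are the pretended values.

\begin{definition}\label{def:trans}
A triple $(x',t',t)$ is \emph{revealing} if the vectors $(W(y,t|x))_{x\in\cX}$, taken over all $y$ with $W(y,t'|x')>0$, span a space of dimension at most one. The channel is \emph{transparent for Bob-$i$} if, for every $x$, there are a distribution $q_x(x')$ and a kernel $q_x(t|x',t')$ that vanishes on all non-revealing triples, such that
\begin{equation}\label{eq:lp}
\sum_{x',t'}q_x(x')\,W(y,t'|x')\,q_x(t|x',t')=W(y,t|x)\qquad\text{for all }y,t.
\end{equation}
\end{definition}

This is a linear feasibility problem in the unknowns $q_x(x')$ and $q_x(x')q_x(t|x',t')$.

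\begin{theorem}\label{thm:main}
Let $W$ be any finite DM-BC, in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] If $W$ is transparent for Bob-$i$, then no protocol with $k_i\ge1$ is $\varepsilon$-secure with $\varepsilon<1/12$, for any $n$.
\item[(b)] There is an achievable tuple in which $R_i>0$ for every $i$ such that $W$ is not transparent for Bob-$i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:imp} for (a) and Appendix~\ref{app:amp} for (b).
\end{proof}

\begin{corollary}
If all entries of $W$ are positive, then a rate $R_i>0$ is achievable if and only if $W$ does not factor as $W(t|x)W(y|t)$.
\end{corollary}
\begin{proof}
A triple is revealing exactly when the matrix $(W(y,t|x))_{x,y}$ has rank one. Every $t$ must occur in \eqref{eq:lp}, so transparency forces rank one for every $t$, which is the stated factorization. Conversely, the factorization allows $x'=x$ and $t=t'$. \qed
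\end{proof}

For instance, let $Y_2$ be a uniform bit and let $Y_1$ be $X\oplus Y_2$ passed through a BSC with crossover probability in $(0,1/2)$. Then $R_1>0$ is achievable although $I(X;Y_1)=0$. So the bound $R_1\le\max I(X;Y_1)$ of \cite{ADB} does not apply when Bob-2 may help.

\begin{example}\label{ex}
Let $K=2$ and $0\le p'<p<1/2$. The inputs are $\mathsf a_v$ and $\mathsf b_v$ for $v\in\{0,1\}$. On input $\mathsf a_v$, Bob-1 receives $v$ through a BSC$(p)$ and Bob-2 receives $\bot$. On input $\mathsf b_v$, Bob-1 receives $v$ through a BSC$(p')$ and Bob-2 receives $v$. Honest-but-curious parties obtain OT for Bob-1 from the $\mathsf a$-inputs. Alice and Bob-2 can imitate these inputs by adding noise to $v$, sending a $\mathsf b$-input and reporting $\bot$.

If $p'=0$, this imitation shows that the channel is transparent for Bob-1. If $p'>0$, no triple $(x',t',\bot)$ with $W(t'|x')>0$ is revealing, so $R_1>0$ is achievable. Deleting the $\mathsf a$-inputs would leave a channel on which Bob-2 sees the input and OT is impossible.
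\end{example}

\subsection{Protocols for general channels}
Our protocols first produce keys $\kappa_{i0},\kappa_{i1}\in\{0,1\}^{k_i}$ for Alice and $\hat\kappa_i$ for Bob-$i$, without using Alice's strings. If there was no abort, Alice then publishes all $M_{iz}\oplus\kappa_{iz}$. After an abort, we define her keys to be fresh uniform strings. Write $\kappa$ for the collection of her keys and $V$ for the adversary's view of the key phase.

\begin{lemma}\label{lem:keys}
Suppose that each $k_i$ is zero or tends to infinity, and that the following hold uniformly over adversaries.
\begin{enumerate}
\item[(K1)] With no corruption, the abort probability is $o(1)$. If Alice and Bob-$i$ are honest, then $\Pr[\text{no abort},\ \hat\kappa_i\neq\kappa_{iz_i}]=o(1)$.
\item[(K2)] If only Bob-$i$ is honest, changing $z_i$ moves $V$ by $o(1)$.
\item[(K3)] If only Alice is honest, there are bits $\hat Z=(\hat Z_i)_i$, jointly distributed with $(V,\kappa)$, such that replacing all $\kappa_{i,1-\hat Z_i}$ by fresh uniform strings moves $(V,\hat Z,\kappa)$ by $o(1)$.
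\end{enumerate}
Then the protocol is $o(1)$-secure.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:keys}.
\end{proof}

The main step is a protocol of constant size that gives Alice bits $a,c$ and Bob-$i$ bits $b,d$ with $a\oplus b=cd$, up to small constant errors. For an input distribution $\pi$, call $(\mathbf x,\mathbf y,\mathbf t)$ \emph{$\delta$-typical} if its joint type is within $\delta$ of $\pi(x)W(y,t|x)$ in every entry.

\begin{protocol}{Sharing the product of two private bits.}\label{prot:weak}
\emph{Parameters:} $\pi$, $\delta$, and integers $m,\ell_1,\ell_2,g,\nu$.

Bob-$i$ draws a uniform bit $d$. The following block is run $\nu$ times in sequence, with the same $d$ and otherwise fresh randomness.
\begin{enumerate}
\item Alice sends $\mathbf X\sim\pi^m$, and Bob-$i$ receives $\mathbf Y$. The other receivers publish their outputs $\mathbf T$.
\item Bob-$i$ publishes a uniformly random function $h_1:\cX^m\to\{0,1\}^{\ell_1}$, and Alice answers $h_1(\mathbf X)$. He then publishes a uniformly random $h_2:\cX^m\to\{0,1\}^{\ell_2}$, and she answers $h_2(\mathbf X)$.
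\item Alice publishes a uniformly random function $\varphi:\cX^m\to\{0,1\}$.
\item Bob-$i$ orders $\cX^m$ by decreasing $\pi^m(\mathbf x)W^m(\mathbf Y,\mathbf T|\mathbf x)$, breaking ties lexicographically. His list $\cL$ consists of the first $g$ sequences that match both answers and are $\delta$-typical with $(\mathbf Y,\mathbf T)$, or all of them if there are fewer.
\item Bob-$i$ draws a uniform bit $b'$ and publishes a table $F:\cX^m\to\{0,1\}$. It has $F(\mathbf x)=b'\oplus d\,\varphi(\mathbf x)$ for $\mathbf x\in\cL$, and independent uniform entries elsewhere.
\end{enumerate}
\emph{Outputs}, with sums over the blocks: Alice takes $c=\bigoplus\varphi(\mathbf X)$ and $a=\bigoplus F(\mathbf X)$. Bob-$i$ takes $d$ and $b=\bigoplus b'$.
\end{protocol}

\begin{proposition}\label{prop:weak}
Suppose that $W$ is not transparent for Bob-$i$. For every $\eta\in(0,1)$, the parameters of Protocol~\ref{prot:weak} can be chosen so that the following hold, where $V$ is the adversary's view.
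\begin{enumerate}
\item[(a)] If all parties are honest, then $\Pr[a\oplus b\ne cd]\le\eta$.
\item[(b)] If only Alice is honest, then $\adv(c|V)\le\eta$.
\item[(c)] If only Bob-$i$ is honest, then $\adv(d|V)\le\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\begin{protocol}{Keys for Bob-$i$ at a positive rate.}\label{prot:amp}
\emph{Parameters:} the codes of Lemma~\ref{lem:codes}, $N=144\cdot30e$, $\eta=10^{-5}$, and a basis $\omega_1,\dots,\omega_{12}$ of $\F$ over $\F_2$.
\begin{enumerate}
\item Run $2N$ instances of Protocol~\ref{prot:weak} in sequence. Alice selects $N$ of them uniformly, and she and Bob-$i$ publish their outputs in those. Abort if more than $2\eta N$ of them have $a\oplus b\ne cd$.
\item Alice draws uniform words $w\in\cC_1$ and $u\in\cC_2$. Bob-$i$ draws $f\in\cC_1$ uniformly subject to $f_j=z_i$ for all $j\in\cJ$. Write $w_j=\sum_rw_{jr}\omega_r$ and $f_j=\sum_sf_{js}\omega_s$.
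\item Assign the unopened instances, in order, to the triples $(j,r,s)\in\cI\times[12]^2$. In each instance, Alice publishes $w_{jr}\oplus c$ and Bob-$i$ publishes $f_{js}\oplus d$. They compute, respectively,
\begin{align*}
A_j&=\textstyle\sum_{r,s}\bigl(a\oplus w_{jr}(f_{js}\oplus d)\bigr)\omega_r\omega_s,\\
B_j&=\textstyle\sum_{r,s}\bigl(b\oplus(w_{jr}\oplus c)d\bigr)\omega_r\omega_s.
\end{align*}
\item Alice publishes $(A_j+u_j)_{j\in\cI}$. Bob-$i$ adds $(B_j)_{j\in\cI}$ and privately finds a word of $\cC_2$ nearest to the result on $\cI$. Let $\hat\Theta$ be its restriction to $\cJ$.
\item Alice puts $\Theta_z=(u+zw)|_{\cJ}$ for $z=0,1$. She publishes independent two-universal hash functions $\psi_0,\psi_1$ with $10e$ output bits. The keys are $\kappa_{iz}=\psi_z(\Theta_z)$ and $\hat\kappa_i=\psi_{z_i}(\hat\Theta)$.
\end{enumerate}
\end{protocol}

\subsection{Rates for erasure channels}
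Now let $W$ consist of $K$ independent binary erasure channels with erasure probabilities $p_i\in(0,1)$. Put
\[
\bar p=\prod_{j=1}^Kp_j,\qquad r_i=\min\Bigl\{1,\frac{1-p_i}{p_i}\Bigr\},\qquad
\Phi(J)=\bar p\,\Bigl(1-\prod_{i\in J}(1-r_i)\Bigr).
\]
Let $\mathcal R$ be the set of nonnegative tuples with $\sum_{i\in J}R_i\le\Phi(J)$ for all $J\subseteq[K]$. For $K=2$ this is the region \eqref{eq:mdpd}.

\begin{theorem}\label{thm:erasure}
For independent binary erasures, the following hold.
\begin{enumerate}
\item[(a)] Every tuple in $\mathcal R$ is achievable, by protocols in which the receivers with $R_j=0$ never speak.
\item[(b)] If a tuple is achievable and at most one $i$ has both $R_i>0$ and $p_i>1/2$, then the tuple lies in $\mathcal R$.
\end{enumerate}
In particular, when $K=2$ and Bob-2 is a silent wiretapper, the capacity against malicious coalitions is $p_2\min\{p_1,1-p_1\}$.
\end{theorem}
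\begin{proof}
See Appendix~\ref{app:erasure}.
\end{proof}

A cheating receiver would like his unselected key to come from positions that his accomplices received. The next protocol takes this choice away from him. Its trusted computations have polylogarithmic size, and Appendix~\ref{app:erasure} implements them with $o(n)$ extra channel uses.

\begin{protocol}{Keys over the erasure broadcast channel.}\label{prot:erasure}
\emph{Parameters:} a small $\delta>0$, $L=\lceil\log n\rceil$, and $g_i=\lfloor(1-p_i-\delta)L\rfloor$.

Alice sends a uniform $\mathbf X\in\{0,1\}^n$. Steps 1--3 are run in turn for each $i$ with $R_i>0$.
\begin{enumerate}
\item Bob-$i$ draws a uniform $g_i$-subset $G\subseteq[L]$. By thinning his unerased positions, he makes each position independently an \emph{audit} position with overall probability $\delta$, or a \emph{good} position with overall probability $(1-\delta)g_i/L$. Each position gets an independent uniform label: from $[L]$ if it is an audit position, from $G$ if it is good, and from $[L]\setminus G$ otherwise. He publishes the labels.
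\item Alice aborts if some label occurs more than $2n/L$ times. Otherwise she publishes a uniform set $\Sigma_i$ of $L^2$ positions.
\item In a trusted computation, Alice enters $\mathbf X|_{\Sigma_i}$. Bob-$i$ enters $z_i$, $G$, his audit positions in $\Sigma_i$, and his bits on $\Sigma_i$, with $0$ for an erasure. The computation aborts if their bits differ at an audit position, or at more than $L$ positions with labels in $G$. Otherwise it draws a uniform $g_i$-subset $G'\subseteq[L]$ subject to $|G'\setminus G|=\min\{g_i,L-g_i\}$. It gives both parties $(G_{i0},G_{i1})$, where $G_{iz_i}=G$ and $G_{i,1-z_i}=G'$.
\end{enumerate}
Finally, Alice publishes binary $k_i\times n$ matrices $\Psi_{iz}$. Their entries are independent and uniform in the columns to which Bob-$i$ gave a label in $G_{iz}$, and zero elsewhere. The keys are $\kappa_{iz}=\Psi_{iz}\mathbf X$.
\end{protocol}

\section{Conclusion}\label{sec:conc}
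When all receivers take part and aborts are allowed, transparency separates the finite broadcast channels that give no OT against malicious coalitions from those that give it at a positive rate. The rate in Theorem~\ref{thm:main} is very small, and we have not tried to optimize it. That theorem does not cover wiretappers who stay silent, or OT between two receivers. For erasure channels, Theorem~\ref{thm:erasure} gives only an inner bound when two receivers being served both have erasure probability above $1/2$.

\appendix

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:imp}
Take an $\varepsilon$-secure protocol. Let the first bits $M_0,M_1$ of Alice's two strings for Bob-$i$ be independent and uniform, and fix all other inputs except $z_i$. For a possible output $(y,t)$, put $\lambda(y,t)=\sum_xW(y,t|x)$, and let $S(y,t)$ be the vector $W(y,t|\cdot)/\lambda(y,t)$. Let $\mathbf S$ list these vectors over all channel uses. Let $C$ be the transcript, and $V$ the joint view of all Bobs.

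Consider an honest execution with a given $z_i$. Its probability is a product of three factors. One involves only Alice's variables and $C$, one involves only the Bobs' variables and $C$, and the third is
\[
\prod_lW(y_l,t_l|x_l)=\prod_l\lambda(y_l,t_l)\cdot\prod_lS(y_l,t_l)_{x_l}.
\]
Hence $(M_0,M_1)-(\mathbf S,C)-V$ is a Markov chain. When $z_i=1$, the view $V$ yields $M_1$ with probability at least $1-2\varepsilon$. Resampling $V$ given $(\mathbf S,C)$ therefore gives a randomized function $\xi$ with $\Pr[\xi(\mathbf S,C)=M_1]\ge1-2\varepsilon$ when $z_i=1$.

Now corrupt everyone except Bob-$i$. The adversary draws $M_0,M_1$ and runs the honest programs, with one change. When Alice's program asks to send $x$, it sends $x'\sim q_x$, observes $t'$, draws $t\sim q_x(\cdot|x',t')$, and hands $t$ to the programs of the other Bobs. By \eqref{eq:lp}, these programs and Bob-$i$ have exactly their honest joint law. Every triple that occurs is revealing, so it determines $S(y,t)$. The adversary thus knows $(M_1,\mathbf S,C)$. Security for Bob-$i$ gives $\Pr[\xi(\mathbf S,C)=M_1]\ge1-3\varepsilon$ in the honest execution with $z_i=0$.

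Finally, corrupt all Bobs and let them follow the protocol with $z_i=0$. They know $(\mathbf S,C)$ and Bob-$i$'s output, so they guess $M_0\oplus M_1$ with probability at least $1-5\varepsilon$. A simulated view is independent of $M_0\oplus M_1$. Hence $1-5\varepsilon\le\frac12+\varepsilon$. \qed

\section{Proof of Lemma~\ref{lem:keys}}\label{app:keys}
Correctness is (K1). An adversary that leaves Bob-$i$ honest can be enlarged to corrupt everyone else, by running the programs of the additional parties. So (K2) gives security for the Bobs. It also shows that, when Alice is honest, the law of $(V,\kappa)$ depends on the honest choice bits only up to $o(1)$.

Let Alice be honest and let $J$ be the set of corrupted Bobs. Fix $i\notin J$ with $k_i>0$, and fix $z\in\{0,1\}$. We claim that replacing $\kappa_{iz}$ by a fresh string moves $(V,\kappa)$ by $o(1)$. On the abort event it changes nothing. By the previous paragraph, we may assume $z_i=1-z$. Regard the honest Bobs as corrupted and apply (K3). The enlarged view contains $\hat\kappa_i$, which equals $\kappa_{i,1-z}$ by (K1), whereas a fresh string is guessed with probability $2^{-k_i}$. Hence
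\[
\Pr[\text{no abort},\ \hat Z_i=z]\le2^{-k_i}+o(1).
\]
When $\hat Z_i=1-z$, the key $\kappa_{iz}$ is among those replaced in (K3). This proves the claim.

By the triangle inequality, all keys of honest Bobs can be replaced together at cost $o(1)$. Next apply (K3) with all honest bits set to $0$, and keep only the marginal on $V$ and $(\hat Z_j,\kappa_{j0},\kappa_{j1})_{j\in J}$. This lets us replace $\kappa_{j,1-\hat Z_j}$ for $j\in J$ as well. The simulator samples that marginal and requests $M_{j\hat Z_j}$. It outputs $V$ and, if there was no abort, the ciphertexts $M_{j\hat Z_j}\oplus\kappa_{j\hat Z_j}$, with uniform strings for all other ciphertexts. \qed

\section{Proof of Proposition~\ref{prop:weak}}\label{app:weak}
\subsection{An entropy gap}
For an input distribution $\pi$, let $H_\pi=H(X|Y,T)$ under $\pi W$. Let $\cQ(\pi)$ be the set of distributions
\begin{equation}\label{eq:Q}
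Q(x',t',x,t,y)=Q(x')\,W(y,t'|x')\,Q(x,t|x',t')
\end{equation}
whose $(X,Y,T)$-marginal is $\pi W$. This set is nonempty and compact. Define
\[
\Delta(\pi)=H_\pi-\max_{Q\in\cQ(\pi)}H_Q(X|X',T',T).
\]

\begin{lemma}\label{lem:gap}
If $W$ is not transparent for Bob-$i$, then $\Delta(\pi)>0$ for some $\pi$.
\end{lemma}
\begin{proof}
Write $O=(X',T',T)$. Under \eqref{eq:Q}, $X-O-Y$ is a Markov chain, so
\[
H_Q(X|O)=H_Q(X|O,Y)\le H_Q(X|Y,T)=H_\pi .
\]
Suppose that $\pi$ has full support and that some $Q\in\cQ(\pi)$ attains equality. Then $Q(x|o)=Q(x|o,y)=Q(x|y,t)$ whenever $Q(o,y)>0$. Fix $o=(x',t',t)$ with $Q(o)>0$. For every $y$ with $W(y,t'|x')>0$, the vector $(\pi(x)W(y,t|x))_x$ is proportional to $Q(\cdot|o)$. So $o$ is revealing.

Suppose that $\Delta(\pi)=0$ for every $\pi$ of full support. Fix $x$, let $\pi$ tend to the point mass at $x$, and take a limit point of the maximizers. It has the form \eqref{eq:Q}, gives positive probability only to revealing triples, and has $(Y,T)$-marginal $W(\cdot,\cdot|x)$. Its marginal $Q(x')$ and kernel $Q(t|x',t')$ satisfy \eqref{eq:lp}. Pairs $(x',t')$ of probability zero contribute nothing, and the kernel is needed only on the others. As $x$ was arbitrary, $W$ is transparent. \qed
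\end{proof}

Fix $\pi$ with $\Delta=\Delta(\pi)>0$, and write $H=H_\pi$, so that $H\ge\Delta$. Call a pair $(\mathbf x',\mathbf t')$ of length $m$ \emph{$\delta$-regular} if $W^m(\mathbf t'|\mathbf x')>0$ and its type $Q$ satisfies $|Q(x',t')-Q(x')W(t'|x')|\le\delta$ in every entry. For such a pair, let $\mathbf Y\sim\prod_lW(\cdot|x'_l,t'_l)$. For any $\mathbf t$, define the set of \emph{predictable} sequences by
\[
\cG=\bigl\{\mathbf x:\ \Pr[(\mathbf x,\mathbf Y,\mathbf t)\text{ is $\delta$-typical}]\ge2^{-\gamma m}\bigr\}.
\]

\begin{lemma}\label{lem:sparse}
There are $\delta>0$ and $0<\gamma\le\Delta/8$ such that $|\cG|\le2^{m(H-3\gamma)}$ for all large $m$, all $\delta$-regular $(\mathbf x',\mathbf t')$ and all $\mathbf t$.
\end{lemma}
\begin{proof}
Define $W(y|x',t')$ arbitrarily where $W(t'|x')=0$. Consider the distributions $Q$ for which $Q_{XYT}$ is entrywise within $\delta$ of $\pi W$, $Q_{X'T'}$ is entrywise within $\delta$ of $Q(x')W(t'|x')$, and
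\begin{equation}\label{eq:div}
D\bigl(Q\,\big\|\,Q(x',t',x,t)W(y|x',t')\bigr)\le2\gamma.
\end{equation}
By Pinsker's inequality, their limit points as $\delta,\gamma\to0$ lie in $\cQ(\pi)$. By compactness and continuity, we can fix $\delta$ and $\gamma\le\Delta/8$ so that all of them satisfy $H_Q(X|X',T',T)\le H-\Delta/2$.

Let $\mathbf x\in\cG$. There are polynomially many joint types. So $(\mathbf x',\mathbf t',\mathbf x,\mathbf t,\mathbf Y)$ has some particular type $Q$, with typical $(X,Y,T)$-marginal, with probability at least $2^{-2\gamma m}$. This probability is at most $2^{-mD}$, where $D$ is the divergence in \eqref{eq:div}. Thus $Q$ satisfies all three conditions. At most $2^{mH_Q(X|X',T',T)}\le2^{m(H-4\gamma)}$ sequences $\mathbf x$ are compatible with a given such $Q$. Summing over types finishes the proof. \qed
\end{proof}

\subsection{The hash length}
In an honest block, let $\Lambda$ be the rank of $\mathbf X$ in Bob-$i$'s ordering of all of $\cX^m$. For integers $v$, put $\tau(v)=\Pr[\Lambda>2^v]$. This is the smallest error probability of any list of $2^v$ guesses at $\mathbf X$ based on $(\mathbf Y,\mathbf T)$.

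\begin{lemma}\label{lem:length}
Let $0<\beta\le1/2$. For all large $m$ there is an integer $\ell\ge m(H-\gamma)$ such that $\tau(\ell)\ge\frac12|\cX|^{-\beta m}$ and, for every power of two $g$,
\[
\E\min\{1,\Lambda2^{-\ell}/g\}\le5g^{-\beta}\tau(\ell).
\]
\end{lemma}
\begin{proof}
Let $\ell$ maximize $2^{\beta v}\tau(v)$ over all integers $v$. Then $2^\ell<|\cX|^m$. For $v_0=\lfloor m(H-\gamma/2)\rfloor$, the asymptotic equipartition property gives $\tau(v_0)\ge1/2$ for large $m$. So $2^{\beta\ell}\tau(\ell)\ge2^{\beta v_0-1}$. This yields both $\ell\ge v_0-1/\beta$ and the lower bound on $\tau(\ell)$.

Maximality gives $\tau(\ell+j)\le2^{-\beta j}\tau(\ell)$ for every integer $j$. Hence the expectation is at most
\[
\sum_{j\ge0}2^{-j}\tau(\ell+\log g-j-1)\le\frac{2^\beta}{1-2^{\beta-1}}\,g^{-\beta}\tau(\ell)\le5g^{-\beta}\tau(\ell).
\]
\qed
\end{proof}

Choose the parameters in the following order. Put
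\[
\zeta=\min\Bigl\{\frac{\delta^2}2,\frac\gamma3\Bigr\},\qquad
\beta=\min\Bigl\{\frac12,\frac{\zeta}{2\log|\cX|}\Bigr\},\qquad
\lambda=2\ln\frac1\eta.
\]
Take a power of two $g$ with $5(\lambda+1)g^{-\beta}\le\eta/2$. Then take $m$ large and $\ell$ as in Lemma~\ref{lem:length}, and set
\[
\ell_1=\lceil m(H-3\gamma)\rceil,\qquad \ell_2=\ell-\ell_1\ge\gamma m,\qquad \nu=\lceil\lambda/\tau(\ell)\rceil .
\]
We have $\nu\tau(\ell)\le\lambda+1$, and so $\nu\le2(\lambda+1)2^{\zeta m/2}$. For large $m$, therefore,
\begin{equation}\label{eq:nu}
\nu\,2^{-\zeta m}\le\eta/2 .
\end{equation}

\subsection{Correctness}
If $\mathbf X\in\cL$ in every block, then $a\oplus b=cd$. In one block, typicality fails with probability at most $2^{-\zeta m}$, by Hoeffding's inequality. If typicality holds and $\mathbf X\notin\cL$, then at least $g$ earlier sequences have the same hashes as $\mathbf X$. Given $(\mathbf X,\mathbf Y,\mathbf T)$, the expected number of such sequences is below $\Lambda2^{-\ell}$. By Markov's inequality and Lemma~\ref{lem:length}, the total error probability is at most $\nu\bigl(2^{-\zeta m}+5g^{-\beta}\tau(\ell)\bigr)\le\eta$.

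\subsection{Privacy of $c$}
Condition on the adversary's randomness and on its view of the earlier blocks. Let $V'$ be its view just before Step 3 of the current block. This is a function of the true channel outputs and of $\ell$ answer bits, however $h_1,h_2$ were chosen. For given outputs, a guess based on $V'$ thus takes at most $2^\ell$ values, and so $\guess(\mathbf X|V')\le1-\tau(\ell)$.

The bias of $\varphi(\mathbf X)$ at the end of the block is
\[
\theta=\Bigl|\sum_{\mathbf x}\Pr[\mathbf X=\mathbf x\,|\,V'](-1)^{\varphi(\mathbf x)}\Bigr|.
\]
Averaging over $\varphi$ gives $\E\theta^2=\E\sum_{\mathbf x}\Pr[\mathbf X=\mathbf x|V']^2\le1-\tau(\ell)$.

Alice uses each $\mathbf X$ only within its own block. Given the final view, these sequences are therefore independent, each with the law it had at the end of its block. The bias of $c$ is the product of the $\nu$ biases. Conditioning block by block, we get
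\[
\adv(c|V)^2\le(1-\tau(\ell))^\nu\le\exp(-\lambda)=\eta^2.
\]

\subsection{Privacy of $d$}
Condition on the view of the earlier blocks. In the current block, let $\mathbf x'$ be the inputs, which may be chosen adaptively. Let $\mathbf t'$ be the true outputs of the other receivers, and $\mathbf t$ their announcement. Bob-$i$ uses neither $\mathbf Y$ nor $d$ before Step 4. So the view through Step 3 does not depend on $d$, and given that view, $\mathbf Y\sim\prod_lW(\cdot|x'_l,t'_l)$. We exclude three events.
\begin{itemize}
\item The pair $(\mathbf x',\mathbf t')$ is not $\delta$-regular. By Azuma's inequality, this has probability $O(\exp(-\delta^2m/2))$.
\item Some fibre of $h_1$ contains $m$ members of $\cG$. The set $\cG$ is fixed before $h_1$ is drawn, and $|\cG|\le2^{\ell_1}$. So this has probability at most $2^{\ell_1}\binom{|\cG|}{m}2^{-\ell_1m}\le2^{\ell_1}/m!$.
\item Two members of $\cG$ that match the first answer collide under $h_2$. This has probability at most $m^22^{-\gamma m}$.
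\end{itemize}
Outside these events, at most one member of $\cG$ matches both answers. So, given the view through Step 3, every $\mathbf x$ with at most one exception has $\Pr[\mathbf x\in\cL]\le2^{-\gamma m}$.

Fix such a view and fix $d$. The density of $F$ with respect to a uniform table is
\begin{align*}
\rho(F)&=\E_{\cL,b'}\prod_{\mathbf x\in\cL}\Bigl(1+(-1)^{F(\mathbf x)+b'+d\varphi(\mathbf x)}\Bigr)\\
&=\sum_{S\subseteq\cX^m,\ |S|\text{ even}}\Pr[S\subseteq\cL]\;(-1)^{\sum_{\mathbf x\in S}(F(\mathbf x)+d\varphi(\mathbf x))}.
\end{align*}
A nonempty set of even size contains a non-exceptional sequence. By Parseval's identity, for a uniform table,
\[
\E(\rho-1)^2=\sum_{S\ne\emptyset,\ |S|\text{ even}}\Pr[S\subseteq\cL]^2
\le2^{-\gamma m}\sum_S\Pr[S\subseteq\cL]\le2^{g-\gamma m}.
\]
So the laws of $F$ for $d=0$ and $d=1$ are within $2^{(g-\gamma m)/2}$ of each other. Since $g$ is a constant, this distance and the three excluded probabilities add up to at most $2^{-\zeta m}$ for large $m$. Summing over the blocks and using \eqref{eq:nu} proves (c). \qed

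\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:amp}
We verify (K1)--(K3) for Protocol~\ref{prot:amp} as $e\to\infty$. Note that $3\eta N\le e$.

\subsubsection{Correctness.}
Call an instance wrong if $a\oplus b\neq cd$. With no corruption, the instances are independent and each is wrong with probability at most $\eta$. So an abort has probability $o(1)$.

Let Alice and Bob-$i$ be honest and the others arbitrary. The wrong instances are fixed before Alice selects half of the instances. By Hoeffding's inequality for sampling without replacement, the probability that the test passes while more than $3\eta N$ unopened instances are wrong is $o(1)$. If no instance assigned to $j$ is wrong, then $A_j+B_j=w_jf_j$. So Bob-$i$ holds $(fw+u)|_{\cI}$ with at most $e$ errors. By Lemma~\ref{lem:codes}, he recovers $fw+u$, and $\hat\Theta=\Theta_{z_i}$.

\subsubsection{Exposed instances.}
Suppose that the only honest party is Alice or Bob-$i$. Call that party's bit $c$ or $d$ the secret bit of an instance. The honest party's private variables in each instance are fresh and are used only there. Given the view of all $2N$ instances, they are therefore independent across instances. Let $\theta_l$ be the bias of the $l$-th secret bit. It is determined by the view at the end of instance $l$. By Proposition~\ref{prop:weak}, its expectation given the earlier view is at most $\eta$.

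A bit of bias $\theta_l$ is a mixture of a constant, with weight $\theta_l$, and a uniform bit. Call the instance \emph{exposed} in the first case, and tell the adversary which instances are exposed. The number of exposed instances is stochastically dominated by a binomial variable with parameters $2N$ and $\eta$. So it is at most $e$ with probability $1-o(1)$, and we condition on this. The secret bits of the unexposed, unopened instances are independent and uniform given the view after Step 1.

\subsubsection{Condition (K2).}
In Step 3, Bob-$i$'s messages in unexposed instances are uniform and independent of $f$. The others involve at most $e$ coordinates of $f$ in $\cI$. By Lemma~\ref{lem:codes}(2), those coordinates are uniform for either value of $z_i$. He sends nothing afterwards.

\subsubsection{Condition (K3).}
In the same way, the view through Step 3 is independent of $w|_{\cJ}$, which is uniform on $\F^{10e}$. The vector $(A_j)_{j\in\cI}$ does not depend on $u$. So Alice's message in Step 4 is a fresh uniform point of the coset of $\cC_2|_{\cI}$ that contains this vector. There are at most $|\F|^{5e}$ cosets. Let $V$ be the view through Step 4. Since $\Theta_1-\Theta_0=w|_{\cJ}$, Lemma~\ref{lem:lhl} gives
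\[
\guess(\Theta_0,\Theta_1|V)\le\guess(w|_{\cJ}\,|\,V)\le|\F|^{-5e}=2^{-60e}.
\]

Put $\hat Z_i=0$ if the realized value of $\Theta_0$ has probability at least $2^{-30e}$ given $V$, and $\hat Z_i=1$ otherwise. The probability of having $\hat Z_i=1$ and guessing $\Theta_0$ is at most $2^{-30e}$. For each view, at most $2^{30e}$ values of $\Theta_0$ give $\hat Z_i=0$. So the probability of having $\hat Z_i=0$ and guessing $\Theta_1$ is at most $2^{30e}2^{-60e}$. Allowing for the $10e$ bits of the selected key, we obtain
\[
\guess\bigl(\Theta_{1-\hat Z_i}\,\big|\,V,\hat Z_i,\psi_{\hat Z_i},\kappa_{i\hat Z_i}\bigr)\le2^{1-20e}.
\]
By Lemma~\ref{lem:lhl}, replacing $\kappa_{i,1-\hat Z_i}$ by a fresh string costs at most $2^{-5e}$.

\subsubsection{All receivers.}
Run Protocol~\ref{prot:amp} in turn for each $i$ for which $W$ is not transparent. Each run, including its bit $\hat Z_i$, depends on the earlier runs only through the adversary's view. The bit $z_i$ is used only in run $i$. Hence the errors in (K1)--(K3) add, and Lemma~\ref{lem:keys} applies. Each run uses the channel $2N\nu m=O(e)$ times and yields keys of $10e$ bits. Take $e$ to be the largest power of $64$ that fits into $n$ uses. Then $e=\Omega(n)$, and truncating the keys gives a positive limiting rate. \qed

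\section{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}
\subsection{Achievability with trusted computations}
The achievable set is closed. So we may assume that $\sum_{i\in J}R_i<\Phi(J)$ for all nonempty $J$. Put $k_i=\lfloor nR_i\rfloor$. In this subsection, $i$ and the elements of $J$ range over the receivers with positive rates.

\subsubsection{Conditions (K1) and (K2).}
For an honest Bob-$i$ and any value of $G$, the labels are independent and uniform on $[L]$. The audit indicators are Bernoulli$(\delta)$ and independent of each other and of the labels. All of these, and $G$, are independent of the channel inputs and of the other receivers' outputs. Every audit position and every position with a label in $G$ is unerased. So with an honest Alice, Step 2 passes with probability $1-o(1)$, Step 3 passes, and Bob-$i$ can compute $\kappa_{iz_i}$.

Suppose that only Bob-$i$ is honest. Consider the positions of $\Sigma_i$ at which the bit Alice enters differs from the bit she sent. If there are at most $L$ of them, the second abort rule in Step 3 never applies. If there are more, the first rule applies except with probability $(1-\delta)^L$. Up to $o(1)$, the abort is thus independent of $G$ and $z_i$. For uniform $G$, the pair $(G,G')$ is exchangeable, so $(G_{i0},G_{i1})$ is independent of $z_i$.

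\subsubsection{Condition (K3).}
Let $\hat Z_i$ be the bit entered for Bob-$i$. Let $B_i$ and $D_i$ be the sets of positions whose labels lie in the entered set $G$ and in $G'$, respectively. Let $U$ be the set of positions erased at all $K$ receivers. With probability $1-o(1)$, $|U|\ge(\bar p-\delta)n$. After the $i$-th computation, give $\mathbf X|_{\Sigma_i}$ to the adversary. The bits of $\mathbf X$ in $U$ outside the samples disclosed so far are then always uniform given its view.

First, except with probability $o(1)$, either Step 3 aborts or
\begin{equation}\label{eq:known}
|U\cap B_i|\le\delta n.
\end{equation}
Indeed, the labels are fixed before $\Sigma_i$ is drawn. Consider the label sets that cover more than $\delta n$ positions of $U$. Except with probability $2^L\exp(-\Omega(L^2))$, each of them covers at least $\delta L^2/2$ positions of $U\cap\Sigma_i$ outside the earlier samples. The adversary's bits at those positions are independent of Alice's. So if it enters such a set, more than $L$ bits differ with probability $1-o(1)$.

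Second, $G'\setminus G$ is a uniform subset of $[L]\setminus G$ of density
\[
r_i'=\frac{\min\{g_i,L-g_i\}}{L-g_i}=r_i-O(\delta)-o(1).
\]
Let $U'\subseteq U$ be determined before $G'$ is drawn. Then $|(U'\setminus B_i)\cap D_i|$ has mean $r_i'|U'\setminus B_i|$. Its variance is at most $2n^2/L$, because the label indicators are negatively correlated and each label covers at most $2n/L$ positions. By Chebyshev's inequality and \eqref{eq:known}, with probability $1-o(1)$,
\[
|U'\setminus D_i|\le(1-r_i')|U'|+2\delta n .
\]
For each $J$, apply this to its members in the order in which they are served. Put $U^*=U\setminus\bigcup_i(B_i\cup\Sigma_i)$. Except with probability $o(1)$, either the protocol aborts or
\begin{equation}\label{eq:cover}
\Bigl|U^*\cap\bigcup_{i\in J}D_i\Bigr|\ge n\bigl(\Phi(J)-O(\delta)-o(1)\bigr)\qquad\text{for every }J.
\end{equation}

Now give the adversary all bits of $\mathbf X$ outside $U^*$. They determine every $\kappa_{i\hat Z_i}$, and $\mathbf X|_{U^*}$ remains uniform. The other keys are jointly uniform if the rows of the matrices $\Psi_{i,1-\hat Z_i}$, restricted to $U^*$, are linearly independent. A linear combination that uses rows from exactly the matrices in $J$ is uniform on the positions counted in \eqref{eq:cover}. So a dependence has probability at most
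\[
\sum_{J\ne\emptyset}2^{\,n\left(\sum_{i\in J}R_i-\Phi(J)+O(\delta)+o(1)\right)},
\]
which is $o(1)$ for small $\delta$.

\subsection{Removing the trusted computations}
Step 3 is computed, to within distance $1/n$, by a randomized circuit of size $\operatorname{polylog}n$. By Lemma~\ref{lem:2pc}, it needs $\operatorname{polylog}n$ bit OTs from Alice to Bob-$i$. We build each one from fresh channel uses.

Alice sends $2^b$ blocks of $\mu$ uniform bits, where $b=\lceil\frac12\log n\rceil$ and $\mu=\lceil\sqrt{\log n}\,\rceil$. Bob-$i$ picks a uniform block among those he received completely, or among all blocks if there is none. He runs interactive hashing on its index. He orders the resulting pair so that his own block is in the place given by his choice bit. Alice masks her two bits with the parities of the two blocks.

His index is uniform and independent of what the other parties know. By Lemma~\ref{lem:ih}, his choice is perfectly hidden. A simulator extracts both bits of a cheating Alice from her channel inputs and her last message.

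Against cheating Bobs, let $\Gamma$ be the set of blocks in which no position is erased at all receivers. Its expected density is $(1-\bar p)^\mu$. Except with probability $16(1-\bar p)^\mu$, one of the two blocks lies outside $\Gamma$ and has a uniform parity. The simulator then requests the bit masked by the other block.

This error, and the probability that Bob-$i$ receives no complete block, are smaller than any inverse power of $\log n$. The total cost is $\sqrt n\operatorname{polylog}n$ channel uses.

Conditions (K2) and (K3) each have a single honest party, so sequential two-party composition \cite{Canetti} carries them over to the real protocol. An adversary that aborts after seeing an output does not affect the arguments above. Condition (K1) carries over because no third party speaks in these subprotocols. Lemma~\ref{lem:keys} now proves (a).

\subsection{The converse}
We adapt the arguments of \cite{AC,MDPD}. Let everyone follow the protocol, with uniform strings for the receivers of positive rate. Let $M^1$ collect their strings $M_{i1}$, let $C$ be the transcript, and let $V$ be the joint view of all Bobs.

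When all choice bits are $1$, $V$ determines $M^1$ with probability $1-o(1)$. Since $M^1-(\mathbf X,C)-V$ is a Markov chain, so does $(\mathbf X,C)$. By security for the Bobs, this remains true when all choice bits are $0$.

In that execution, $V$ yields each $M_{i0}$. The simulator must therefore request $\hat z_i=0$ with probability $1-o(1)$, and $M^1$ is within $o(1)$ of being independent of $V$. Continuity of entropy and Fano's inequality give
\[
n\sum_iR_i-o(n)\le H(M^1|V)\le H(\mathbf X|V)+o(n)\le n\bar p+o(n).
\]

Next, let $V_A$, $V_i$ and $V_{-i}$ be the views of Alice, Bob-$i$ and the other Bobs. As in secret key agreement \cite{Maurer}, $I(V_A;V_i|V_{-i})$ starts at zero, and public messages do not increase it. Each channel use increases it by at most $\max I(X;Y|T)=\bar p(1-p_i)/p_i$. At the end, Alice and Bob-$i$ share $M_{i0}$, which is hidden from the other Bobs. Hence $R_i\le\bar p(1-p_i)/p_i$.

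As $\Phi$ is monotone, it suffices to check the sets $J$ that consist of receivers with positive rates. If $J$ contains an $i$ with $p_i\le1/2$, then $\Phi(J)=\bar p$. Otherwise, under the hypothesis of (b), a nonempty $J$ is a singleton $\{i\}$ with $\Phi(J)=\bar p(1-p_i)/p_i$. Both bounds were shown above. \qed

\end{document}
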